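# On the size of branch-and-cut trees with running intersection inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider branch-and-cut algorithms that maximize a polynomial over binary variables, branch on single variables, and add running intersection inequalities in every subproblem. In experiments, the effect of these cuts depends heavily on the hypergraph $G=(V,E)$ of the monomials. We quantify this dependence for the worst objective on each hypergraph. If $T$ is the number of leaves of a smallest tree for that objective, then
$$\nu\le\log_2T\le\delta\le Cr^2\nu\log_2^2N .$$
Here $r$ is the degree, $N=|V|+|E|$, and $C$ is an absolute constant. The parameter $\nu$ is the largest number of independent pieces of $G$ on which the relaxation is inexact. The parameter $\delta$ is the least depth of a tree, chosen without knowing the objective, whose leaves have exact relaxations. Thus, for fixed degree, the structure of $G$ determines the exponent of $T$ up to a polylogarithmic factor. For cubic problems, $\delta$ is the least number of nodes meeting all $\beta$-cycles. The same bounds hold for the standard linearization and for flower inequalities, and slightly weaker ones hold for the complete edge relaxation. In the comparison of $\delta$ with $\log_2T$, neither the dependence on $r$ nor that on $N$ can be removed. The main tool is an Erdős–Pósa type theorem for junction graphs.

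**Keywords** Branch-and-cut · Binary polynomial optimization · Running intersection inequalities · Multilinear polytope · Hypergraph acyclicity · Erdős–Pósa property

**Mathematics Subject Classification** 90C57 · 90C09 · 90C26 · 05C65

## 1 Introduction

A global solver uses cutting planes in order to branch less. Polyhedral theory, however, mostly describes the instances on which no branching is needed at all. For other instances, the value of a family of cuts is usually assessed by experiment. In this paper we study this value for binary polynomial optimization, hypergraph by hypergraph.

**Multilinear sets and their relaxations** Let $G=(V,E)$ be a hypergraph whose edges contain at least two nodes. We consider the problem
$$\max\Big\{c^\top z:\ z\in\{0,1\}^{V+E},\ z_e=\prod_{v\in e}z_v\ \ \forall e\in E\Big\}.\tag{1}$$
The convex hull of its feasible set is the multilinear polytope $\mathrm{MP}_G$ [7]. The standard linearization equals $\mathrm{MP}_G$ exactly when $G$ is Berge-acyclic [5, 8]. The flower relaxation does so exactly when $G$ is $\gamma$-acyclic [8], and the complete edge relaxation exactly when $G$ is $\alpha$-acyclic [11]. Running intersection inequalities describe $\mathrm{MP}_G$ when $G$ is kite-free and $\beta$-acyclic [9].

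Del Pia, Khajavirad and Sahinidis [12] generated running intersection inequalities throughout the search tree of `BARON` and obtained much smaller trees. They close by observing that the benefit varies strongly with the hypergraph and can vanish on dense instances. This raises the question of which property of $G$ controls the size of the tree.

**Lower bounds for branch-and-bound** Exponential lower bounds are known for specially constructed families of instances [2, 6, 14]. A recurring construction takes many disjoint copies of a small instance with an integrality gap [2, 6], and our counting argument is of this kind. These results provide hard examples. They do not say how hard a given hypergraph is.

**Backdoors and cycle packings** A backdoor is a set of variables whose fixing leaves an easy problem [15, 21], and a backdoor tree is its adaptive version [20]. Both give upper bounds on the size of a search tree. A matching lower bound faces two difficulties. First, a tree that uses the objective can prune a subproblem long before its relaxation becomes exact. Second, cycles on disjoint sets of nodes need not be independent, because a variable fixed to zero removes every edge containing it. For the second reason, the packing theorems for cycles [16] and chordless cycles [18] do not suffice.

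The closest combinatorial results concern induced packings of cycles in graphs [1, 4]. From Bonamy et al. [4] we take the idea of reducing the cycle rank geometrically by deleting heavy vertices, as well as the construction behind Example 2.

**Our contribution** We show that, for fixed degree, packing independent obstructions and branching until the relaxation is exact are equivalent up to a polylogarithmic factor. The logarithm of the worst-case tree size lies between the two (Theorem 1). The lower bound holds for every rule that branches on single variables, even if the optimal value is known in advance. The upper bound is attained by one tree that works for all objectives.

For the standard linearization, the flower relaxation and, in degree three, the running intersection relaxation, the exponent is the deletion distance to Berge-, $\gamma$- and $\beta$-acyclicity, respectively, up to a factor $O(r^2\log^2N)$. For the complete edge relaxation it is the deletion distance to $\alpha$-acyclicity, up to a factor $O(r^4\log^3N)$ (Theorem 2). The exactness theorems quoted above correspond to distance zero. To our knowledge, no earlier result gives nearly matching bounds on the tree size for every hypergraph of fixed rank.

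All our statements concern the unconstrained problem (1) and the worst objective. They do not cover general disjunctions, or solvers that split a subproblem into components and solve these separately.

**Organization** Section 2 defines the relaxations, the trees and the two parameters. Section 3 proves the lower bound. Section 4 contains the packing and covering result, from which we derive the main theorems in Sect. 5. Section 6 discusses the impact of the cuts and the sharpness of the bounds.

## 2 Running intersection inequalities and search trees

Throughout, $r$ is the largest size of an edge, $N=|V|+|E|$, and logarithms have base two. We write $z_{\{v\}}=z_v$, $z_\emptyset=1$ and $\bar z_S=1-z_S$. For $U\subseteq V$, the *trace* $G[U]$ has node set $U$, and its edges are the sets $e\cap U$, $e\in E$, of size at least two. We put $G-X=G[V\setminus X]$. A *subhypergraph* of $G$ is a hypergraph $(U,F)$ with $U\subseteq V$ and $F\subseteq E$.

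**Junction graphs** Let $(p_i)_{i\in I}$ be a finite family of sets, possibly repeated or empty, and let $I_S=\{i:S\subseteq p_i\}$. A graph $J$ on $I$ is a *junction graph* of the family if $J[I_S]$ is connected whenever $S$ and $I_S$ are nonempty (compare the join graphs of [19]). We call the edges of $J$ *links*. The *label* of the link $ij$ is $p_i\cap p_j$.

A *$\beta$-cycle* is a cyclic sequence $v_1,e_1,\dots,v_t,e_t$ of distinct nodes and sets, with $t\ge3$, in which $v_i$ belongs to $e_{i-1}$, to $e_i$, and to no other $e_j$. We use the following classical facts [3, 17].

- A family has a junction forest if and only if it has the running intersection property. A hypergraph whose edges have this property is called *$\alpha$-acyclic*.
- A family without a junction forest contains a $\beta$-cycle.
- The *primal graph* of $G$ joins two nodes if they lie in a common edge. The hypergraph $G$ is $\alpha$-acyclic if and only if this graph is chordal and each of its cliques of size at least two lies in an edge.

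**The inequalities** The standard linearization $\mathrm{MP}^{\mathrm{LP}}_G$ consists of the points $z\in[0,1]^{V+E}$ with $\bar z_v\le\bar z_e\le\sum_{u\in e}\bar z_u$ for all $v\in e\in E$.

Let each of $e_0,p_1,\dots,p_m$ be an edge, a singleton or empty, with $e_0\subseteq\bigcup_kp_k$. Let $F$ be a junction forest of the traces $e_0\cap p_k$. For each link $jk$ of $F$, let $s_{jk}$ consist of at most one node of its label. Consider the inequality
$$\bar z_{e_0}\le\sum_{k=1}^m\bar z_{p_k}-\sum_{jk\in F}\bar z_{s_{jk}}.\tag{2}$$

**Definition 1** Inequality (2) is a *running intersection inequality* if the following conditions hold:

(i) $e_0$ is an edge, and it differs from every $p_k$;

(ii) no trace is contained in another;

(iii) each $p_k$ is a singleton or meets $e_0$ in at least two nodes;

(iv) $s_{jk}\ne\emptyset$ whenever the label of $jk$ is nonempty.

It is a *flower inequality* if, in addition, the traces are pairwise disjoint.

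This is the definition of [12] in complemented variables. The singletons are the nodes of $e_0$ not covered by a neighbor. Adding the two families to $\mathrm{MP}^{\mathrm{LP}}_G$ gives $\mathrm{MP}^{\mathrm{RI}}_G$ and $\mathrm{MP}^{\mathrm F}_G$, respectively.

**Subproblems** A *relaxation* $R$ assigns to every hypergraph $G$ a polytope $R_G$ with $\mathrm{MP}_G\subseteq R_G\subseteq[0,1]^{V+E}$. It is *exact* on $G$ if $R_G=\mathrm{MP}_G$.

A *subproblem* $x$ fixes some nodes to zero or one and leaves a set $U$ free. An edge is *alive* if none of its nodes is fixed to zero. The *residual hypergraph* $G^x$ has node set $U$, and its edges are the sets $e\cap U$ of size at least two with $e$ alive.

A point $z'$ in the space of $G^x$ *lifts* to a point $z$ in the space of $G$. The lift agrees with $x$ on the fixed nodes and with $z'$ on $U$. It has $z_e=z'_{e\cap U}$ if $e$ is alive, and $z_e=0$ otherwise. The relaxation of the subproblem is the lift $R^x_G$ of $R_{G^x}$. Thus identical monomials are merged, and cuts are generated anew, in every subproblem.

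A *polymatroid point* is a point with $\bar z_S=h(S)$ for all nodes and edges $S$, where $h:2^V\to[0,1]$ is nondecreasing and submodular and $h(\emptyset)=0$.

**Definition 2** A relaxation $R$ is *admissible* if the following hold for every $G$.

(A1) $R_G^x\subseteq R_G$ for every subproblem $x$.

(A2) For every subhypergraph $H$, the projection of $R_G$ onto the coordinates of $H$ lies in $R_H$.

(A3) $R_G$ contains all polymatroid points.

Applying (A1) to $G^x$ gives $R^y_G\subseteq R^x_G$ whenever $y$ extends $x$. By (A2), if $R$ is exact on every connected component of a hypergraph, then it is exact on the hypergraph.

**Proposition 1** *The relaxations $\mathrm{MP}^{\mathrm{LP}}$, $\mathrm{MP}^{\mathrm F}$ and $\mathrm{MP}^{\mathrm{RI}}$ are admissible.*

*Proof* We first show that every inequality (2) is valid for $\mathrm{MP}^{\mathrm{RI}}_G$. None of the following steps increases its right-hand side at a point of $\mathrm{MP}^{\mathrm{LP}}_G$.

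Delete all indices with an empty trace and all links with an empty label. Suppose that the trace of $p_j$ is contained in that of another set $p_k$, and let $i$ follow $j$ on the path from $j$ to $k$ in $F$. Then the trace of $p_i$ contains that of $p_j$. Contract the link $ji$ and discard $p_j$. This removes the nonnegative term $\bar z_{p_j}-\bar z_{s_{ji}}$ and leaves an inequality of the form (2). When no containment remains, replace each $p_j$ whose trace is one node by that node, and make every $s_{jk}$ nonempty. The result is trivial or a running intersection inequality.

To prove (A1), let $z$ be the lift of a point of $\mathrm{MP}^{\mathrm{RI}}_{G^x}$. Clearly $\bar z_v\le\bar z_e$ for $v\in e$. Consider an inequality (2) of $G$. If no $p_k$ contains a node fixed to zero, then intersecting all sets with the free nodes gives an inequality (2) of $G^x$, which holds by the first part. Otherwise $\bar z_{p_k}=1$ for some $k$. Root the trees of $F$ so that $k$ is a root, and pair every non-root $j$ with the link $ji$ to its parent. Since $\bar z_{p_j}\ge\bar z_{s_{ji}}$, the right-hand side is at least $1$.

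Condition (A2) holds because every inequality defining $R_H$ is among those defining $R_G$. For (A3), add the sets $p_k$ one at a time, parents before children, and use
$$h(P\cup p_k)-h(P)\le h(p_k)-h(s)\qquad\text{for }s\subseteq P\cap p_k .$$

The same proof applies to $\mathrm{MP}^{\mathrm F}$ if we consider only pairwise disjoint traces. It applies to $\mathrm{MP}^{\mathrm{LP}}$ if, moreover, $|p_k|\le1$ for all $k$. $\square$

**Trees and parameters** A *tree* starts from the subproblem that fixes nothing. Each internal subproblem has two children, which fix one of its free nodes to zero and to one. The tree *solves* (1) if, at every leaf $x$, the maximum of $c^\top z$ over $R^x_G$ is at most the optimal value of (1).

**Definition 3** Let $R$ be a relaxation.

(i) $T_R(G)$ is the maximum, over all $c$, of the least number of leaves of a tree that solves (1).

(ii) $\delta_R(G)$ is the least depth of a tree such that $R$ is exact on $G^x$ at every leaf $x$.

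(iii) Let $U_1,\dots,U_k$ partition the free nodes of a subproblem $x$. Let $H_i$ have node set $U_i$, and let its edges be the edges of $G^x$ contained in $U_i$. The sets $U_i$ are *independent obstructions* if, for every $i$, the projection of $R_{G^x[U_i]}$ onto the coordinates of $H_i$ differs from $\mathrm{MP}_{H_i}$. We let $\nu_R(G)$ be the largest such $k$, and $\nu_R(G)=0$ if there is none.

In words, an obstruction is inexact on its own edges, even with the help of the edges that leave it. For example, the components of $G^x$ on which $R$ is inexact become independent obstructions once all other nodes are fixed.

## 3 Lower bounds from independent obstructions

We state the counting argument for general subproblem relaxations, since we need it twice.

**Lemma 1** *Suppose that subproblems are relaxed by sets $Q^x$ with $Q^y\subseteq Q^x$ whenever $y$ extends $x$. Let $U_1,\dots,U_k$ partition the free nodes of a subproblem $x$, and let $H_i$ be a subhypergraph of $G^x$ with node set $U_i$. Assume that for each $i$ there is a point $\hat z^i\notin\mathrm{MP}_{H_i}$, with entries in $[0,1]$, that has the following property. For every extension $y$ of $x$ with free set $U_i$, the set $Q^y$ contains the lift of a point whose projection onto $H_i$ is $\hat z^i$.*

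*Then, for some objective, every tree that solves (1) has at least $2^k$ leaves.*

*Proof* The polytope $\mathrm{MP}_{H_i}$ is full-dimensional, so $\hat z^i$ violates a facet-defining inequality $(a^i)^\top z\le b_i$. This inequality is not a bound $z_v\ge0$ or $z_v\le1$. Hence, for each $v\in U_i$, the facet has a vertex with $z_v=0$ and a vertex with $z_v=1$.

Represent each edge of $H_i$ by an alive edge of $G$ from which it arises, and consider the objective
$$\sum_{i=1}^k(a^i)^\top z-M\sum_{v\text{ fixed by }x}|z_v-x_v| .$$
On the unit cube this is linear, up to a constant. For large $M$ the optimal value is $\sum_ib_i$. The optimal solutions are the extensions of $x$ that lie on the chosen facet in every block $U_i$. They form a Cartesian product over the blocks.

Call a block *untouched* in a subproblem if all its nodes are free. Suppose that a subproblem $x'$ contains an optimal solution and leaves $U_i$ untouched. Let $y$ fix all nodes outside $U_i$ as in this solution. Then $Q^{x'}\supseteq Q^y$ contains a point of value
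$$\sum_{j\ne i}b_j+(a^i)^\top\hat z^i>\sum_jb_j ,$$
so $x'$ is not a leaf.

We claim that a subproblem containing an optimal solution and having $j$ untouched blocks has at least $2^j$ leaves below it. We use induction on the size of its subtree, the case $j=0$ being trivial. If $j\ge1$, the subproblem branches on some node $v$. If $v$ lies in an untouched block, then both children contain optimal solutions, and both have $j-1$ untouched blocks. Otherwise, one child contains an optimal solution and has $j$ untouched blocks. This proves the claim, and the root gives the lemma. $\square$

**Proposition 2** *For every admissible relaxation, $\nu_R(G)\le\log T_R(G)\le\delta_R(G)$.*

*Proof* A tree with exact leaves solves (1) for every $c$, which gives the second inequality.

For the first, take independent obstructions $U_1,\dots,U_k$ in $G^x$. Choose a point of $R_{G^x[U_i]}$ whose projection $\hat z^i$ onto $H_i$ is not in $\mathrm{MP}_{H_i}$. If $y$ extends $x$ and has free set $U_i$, then $H_i$ is a subhypergraph of $G^y$, which in turn is a subhypergraph of $G^x[U_i]$. By (A2), the chosen point projects into $R_{G^y}$. Now apply Lemma 1. $\square$

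Next we show that $\beta$-cycles are obstructions, whatever other edges are present.

**Lemma 2** *Let $R$ be admissible, and let $H$ be a subhypergraph of $H'$ that contains a $\beta$-cycle. Then the projection of $R_{H'}$ onto $H$ differs from $\mathrm{MP}_H$. In particular, $R$ is exact only on hypergraphs without $\beta$-cycles.*

*Proof* Let $v_1,\dots,v_t$ be the nodes of the cycle. Give $v_1$ one color, $v_2$ a second color, and $v_3,\dots,v_t$ a third. Leave all other nodes uncolored. Define
$$h(S)=\tfrac12\min\{2,\ \text{number of colors in }S\}.$$
The resulting polymatroid point belongs to $R_{H'}$.

Suppose that its projection is the mean of a random binary point of $\mathrm{MP}_H$. Uncolored nodes equal one almost surely, and each $v_i$ has mean $1/2$. The product of two consecutive cycle nodes has mean $1/2$ if their colors agree, and mean $0$ otherwise. Hence they are almost surely equal in the first case and complementary in the second. Then $v_1,v_2,v_3$ are pairwise complementary, which is impossible. $\square$

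## 4 Packing and covering cycles of junction graphs

Every family has a junction graph, namely the complete graph. A junction graph is *minimal* if no link can be deleted from it. A minimal junction graph has no empty label. We identify a cycle $Z$ with its vertex set and write $U(Z)=\bigcup_{i\in Z}p_i$.

**Lemma 3** *Let $Z$ be a cycle of a minimal junction graph $J$ of $(p_i)_{i\in I}$, and let $Z\subseteq I'\subseteq I$. Then the family $(p_i\cap U(Z))_{i\in I'}$ has no junction forest.*

*Proof* Suppose that $F$ is such a forest. Choose a link $ab$ of $Z$ whose label $S$ has minimum size. We show that $a$ and $b$ are connected in $J[I_S]-ab$. This contradicts minimality, because every set $I_{S'}$ containing both $a$ and $b$ contains $I_S$, so that $ab$ can be deleted.

Deleting all links with label $S$ from $Z$ leaves paths, possibly trivial, whose ends lie in $I_S$. The deleted links other than $ab$ belong to $J[I_S]-ab$. It therefore suffices to connect the ends $i,j$ of each such path in $J[I_S]-ab$.

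By the choice of $S$, each link on the path has a node $u\notin S$ in its label. The ends of this link are joined in $F$ by a path all of whose labels contain $u$. Thus $F$ contains a walk from $i$ to $j$ none of whose labels is contained in $S$. The unique $i$–$j$ path of $F$ has the same property, and all its vertices lie in $I_S$.

Consequently, each link $gg'$ of this path satisfies $S':=p_g\cap p_{g'}\supsetneq S$. The vertices $g$ and $g'$ are connected in $J[I_{S'}]$. This graph is contained in $J[I_S]$ and does not contain the link $ab$. $\square$

The *cycle rank* $\rho(K)$ of a multigraph $K$ is its number of links, minus its number of vertices, plus its number of components. Loops and pairs of parallel links count as cycles. The following fact is standard.

**Lemma 4** *A multigraph with $n\ge1$ vertices and cycle rank at least $n/8$ has a cycle of length at most $16\log n+16$.*

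*Proof* Among all nonempty subgraphs $K$ with $\rho(K)\ge|V(K)|/8$, take one with the fewest vertices. It is connected and has minimum degree at least two. If it is a cycle, its length is at most $8$.

Otherwise, $K$ has no path of eight vertices of degree two, since deleting them would lower the cycle rank by at most one. Suppressing the vertices of degree two gives a multigraph of minimum degree at least three. Breadth-first search shows that it has a cycle of length at most $2\log n+2$. Each link of this cycle represents at most eight links of $K$. $\square$

We now prove the main combinatorial result. The junction graphs below have vertex set $E$, and they belong to families of the form $(e\setminus X)_{e\in E}$. A junction graph for $X$ is also a junction graph for every superset of $X$.

**Proposition 3** *Let $E\ne\emptyset$, let $k\ge1$ be an integer, and put $\ell=48\log N$. At least one of the following holds.*

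*(a) There is a set $X\subseteq V$ with $|X|\le48r^2k\ell\log N$ such that $G-X$ is $\alpha$-acyclic.*

*(b) There are a set $X\subseteq V$ and cycles $Z_1,\dots,Z_k$ of a minimal junction graph of $(e\setminus X)_{e\in E}$ such that the sets $U(Z_i)$ are pairwise disjoint. Moreover, each $U(Z_i)$ has a subset $\partial(Z_i)$ of at most $r\ell$ nodes with the following property. If two nodes of $U(Z_i)$ lie in a common edge of $G$, but in no common edge of $Z_i$, then both lie in $\partial(Z_i)$.*

*Proof* Assume that (b) fails. Let $J$ be a junction graph for a set $X$, with $\rho:=\rho(J)\ge1$. We find a set $Y$ of at most $24r^2k\ell$ nodes, and a junction graph for $X\cup Y$ of cycle rank at most $\rho/2$. Start from $X=\emptyset$, where $\rho\le N^2/2$. After at most $2\log N$ such steps we reach a junction forest, and (a) follows.

**Deleting the heavy nodes** Let $J^\circ$ be the 2-core of $J$, that is, its largest subgraph of minimum degree at least two. Let $B$ consist of the vertices of degree at least three in $J^\circ$, together with one vertex from each component of $J^\circ$ that is a cycle. Every cycle of $J$ lies in $J^\circ$ and meets $B$.

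In a component of $J^\circ$ with cycle rank $\rho'$, the numbers $\deg(e)-2$ sum to $2\rho'-2$. Hence
$$|B|\le2\rho,\qquad\sum_{e\in B}\deg_{J^\circ}(e)\le6\rho .$$
For $v\in V\setminus X$, define
$$w(v)=\sum_{e\in B:\ v\in e}\deg_{J^\circ}(e).$$
These weights sum to at most $6r\rho$. Put $\theta=\rho/(4kr\ell)$ and $Y=\{v:w(v)>\theta\}$. Then $|Y|\le24r^2k\ell$.

Let $J'\subseteq J$ be a minimal junction graph for $X\cup Y$. If $\rho(J')\le\rho/2$, we are done. We assume that $\rho(J')>\rho/2$ and derive (b) for the set $X\cup Y$. From now on, $U(Z)$ denotes the union of the sets $e\setminus(X\cup Y)$ with $e\in Z$.

**Choosing the cycles** Start with $K=J'$, and suppose that $\rho(K)\ge\rho/4$. The graph $J^\circ$ splits into paths that have both ends in $B$, possibly equal, and no interior vertex in $B$. Replace each such path that is contained in $K$ by a single link. This gives a multigraph on at most $2\rho\le N^2$ vertices with cycle rank $\rho(K)$. By Lemma 4, $K$ has a cycle $Z$ with $|Z\cap B|\le\ell$. Define
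$$\partial(Z)=\bigcup_{e\in Z\cap B}e\setminus(X\cup Y),\qquad D(Z)=\{e\in B:\ e\cap\partial(Z)\ne\emptyset\}.$$
Then $|\partial(Z)|\le r\ell$. Also $Z\cap B\subseteq D(Z)$, because $J'$ has no empty label.

Delete $D(Z)$ from $K$. Only links of $J^\circ$ lie on cycles, so the cycle rank drops by at most
$$\sum_{e\in D(Z)}\deg_{J^\circ}(e)\le\sum_{v\in\partial(Z)}w(v)\le r\ell\theta=\frac{\rho}{4k}.$$
We can therefore repeat this step until $k$ cycles have been chosen.

**Disjointness** Let $Z'$ be chosen after $Z$, so that $Z'$ avoids $D(Z)$. The two cycles have no common vertex. Indeed, a common vertex would lie outside $B$ and have degree two in $J^\circ$, which would force $Z'$ to follow $Z$ up to a vertex of $Z\cap B$.

Suppose that $v\in U(Z)\cap U(Z')$. The edges containing $v$ induce a connected subgraph of $J$. Take a shortest path from $Z$ to $Z'$ in this subgraph. It lies in $J^\circ$, and both its ends have degree at least three there. Its first end shows that $v\in\partial(Z)$. Its last end then belongs to $Z'\cap D(Z)$, a contradiction.

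**The sets $\partial(Z)$** Let $u,u'\in U(Z)$ lie in an edge $g$, but in no common edge of $Z$. In $J$, take a shortest path from $g$ to $Z$ through edges containing $u$, and another through edges containing $u'$. Their ends on $Z$ are distinct. The union of the two paths thus contains a path between these ends that uses no link and no other vertex of $Z$. So both ends lie in $B$, and $u,u'\in\partial(Z)$. This proves (b). $\square$

## 5 The size of a smallest tree

We now combine the previous two sections.

**Theorem 1** *There is an absolute constant $C$ with the following property. For every admissible relaxation $R$ and every hypergraph $G$ with at least one edge,*
$$\nu_R(G)\ \le\ \log T_R(G)\ \le\ \delta_R(G)\ \le\ C\,r^2\,\nu_R(G)\,\log^2N .$$

*Proof* By Proposition 2, only the last inequality remains. Write $\nu=\nu_R(G)$. If $\nu=0$, then $R$ is exact on $G$ and $\delta_R(G)=0$. So assume $\nu\ge1$, and apply Proposition 3 with $k=\nu+1$.

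Suppose that (b) holds. By Lemma 3 with $I'=Z_i$, the edges of $Z_i$ contain a $\beta$-cycle whose node set $U_i$ lies in $U(Z_i)$. Fix every node outside $\bigcup_iU_i$ to one. The edges of $Z_i$ avoid $U_j$ for $j\ne i$. Hence the hypergraph $H_i$ of Definition 3 contains a $\beta$-cycle. By Lemma 2, we obtain $\nu+1$ independent obstructions, a contradiction.

Thus (a) holds, with $|X|=O(r^2\nu\log^2N)$. We first branch on all nodes of $X$. The junction forest of $(e\setminus X)_{e\in E}$ then gives a tree decomposition, with bags of size at most $r$, of the primal graph of every later residual hypergraph.

We continue in rounds. While the residual hypergraph has a component on which $R$ is inexact, choose such a component with the most nodes, say $n'$. By the centroid property of tree decompositions, some bag splits it into parts with at most $n'/2$ nodes each. Branch on the nodes of the component that lie in this bag. The other components do not change. When the process stops, $R$ is exact on every component, and hence on the residual hypergraph.

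Follow one branch of the tree. Say that a round has *class* $j$ if $2^{j-1}<n'\le2^j$. The classes do not increase along the branch, and a round of class $j$ creates only components with at most $2^{j-1}$ nodes. Therefore all components chosen in class $j$ are already present, and inexact, when the first of them is chosen. They give independent obstructions, so there are at most $\nu$ of them.

There are at most $\lceil\log|V|\rceil$ classes. The depth of the tree is therefore at most
$$|X|+r\nu\lceil\log|V|\rceil=O(r^2\nu\log^2N).\qquad\square$$

Next we consider the complete edge relaxation, which implies all running intersection inequalities and is not admissible. Its projection $\mathrm{MP}^{\mathrm{CE}}_G$ onto the original space can be described as follows. A point $z\in[0,1]^{V+E}$ belongs to it if there are probability distributions on the cubes $\{0,1\}^e$, $e\in E$, that agree on their overlaps and under which each node and each monomial has the mean prescribed by $z$. By [11, Theorem 2], $\mathrm{MP}^{\mathrm{CE}}_G=\mathrm{MP}_G$ if and only if $G$ is $\alpha$-acyclic.

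Here we relax a subproblem by the face of $\mathrm{MP}^{\mathrm{CE}}_G$ on which the fixed nodes take their values. Let $T_{\mathrm{CE}}(G)$ be the resulting worst-case tree size. Let $\tau_\alpha(G)$ be the least size of a set $X$ such that $G-X$ is $\alpha$-acyclic.

**Theorem 2** *There is an absolute constant $C'$ such that every hypergraph with at least one edge satisfies*
$$\frac{\tau_\alpha(G)}{C'r^4\log^3N}\ \le\ \log T_{\mathrm{CE}}(G)\ \le\ \tau_\alpha(G).$$

*Proof* In a subproblem with free set $U$, every local distribution is the product of a point mass and a distribution on $\{0,1\}^{e\cap U}$. Hence the face consists of the lifts of the points of $\mathrm{MP}^{\mathrm{CE}}_{G[U]}$, restricted to the residual hypergraph. Branching on a set $X$ for which $G-X$ is $\alpha$-acyclic thus gives the upper bound.

For the lower bound, suppose that Proposition 3(b) holds for some $k$. By Lemma 3 with $I'=E$, the trace $G[U(Z_i)]$ is not $\alpha$-acyclic. So there is a set $U_i\subseteq U(Z_i)$ of one of two types:

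- $U_i$ induces a chordless cycle of length at least four in the primal graph. Let $H_i$ be this cycle.
- $U_i$ is a minimal clique of size at least three that lies in no edge. Then $|U_i|\le r+1$. Let $H_i$ have the edges $U_i\setminus\{v\}$, $v\in U_i$.

In both cases $H_i$ is not $\alpha$-acyclic, and its edges are the maximal edges of $G[U_i]$. Thus $\mathrm{MP}^{\mathrm{CE}}_{G[U_i]}$ projects onto $\mathrm{MP}^{\mathrm{CE}}_{H_i}$, which contains a point $\hat z^i\notin\mathrm{MP}_{H_i}$.

For each edge $f$ of $H_i$, choose an edge of $G$ that contains $f$, taking it from $Z_i$ when possible. Its trace on $U_i$ equals $f$. At most $r\ell$ of the chosen edges lie outside $Z_i$. For the first type this follows from the property of $\partial(Z_i)$, and for the second from $r+1\le r\ell$. The edges of $Z_i$ meet no other set $U_j$. So the edges chosen for $H_i$ meet at most $r^2\ell$ other sets $U_j$.

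A digraph with out-degrees at most $d$ has an independent set containing at least a $1/(2d+1)$ fraction of its vertices. We can therefore keep at least $k/(2r^2\ell+1)$ indices so that no chosen edge of one kept block meets another kept block. Fix all nodes outside the kept blocks to one. Lemma 1 gives
$$\log T_{\mathrm{CE}}(G)\ge k/(2r^2\ell+1).$$

Now let $k$ be the least integer violating this inequality. Then Proposition 3(a) holds, and so
$$\tau_\alpha(G)=O\big(r^4(\log T_{\mathrm{CE}}(G)+1)\log^3N\big).$$
This proves the theorem if $T_{\mathrm{CE}}(G)\ge2$. If $T_{\mathrm{CE}}(G)=1$, the relaxation is exact and $\tau_\alpha(G)=0$. $\square$

## 6 Impact of the cuts

### 6.1 Deletion distances

A *kite* consists of edges $e_0,e_1,e_2$ such that $|e_0\cap e_1\cap e_2|\ge2$ and the sets $e_0\cap e_1$ and $e_0\cap e_2$ are incomparable [9]. Define $\tau_{\mathrm B}$, $\tau_\gamma$, $\tau_\beta$ and $\tau_{\mathrm K}$ in the same way as $\tau_\alpha$, for Berge-acyclic, $\gamma$-acyclic, $\beta$-acyclic and kite-free $\beta$-acyclic hypergraphs, respectively. Put $\kappa=Cr^2\log^2N$.

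**Corollary 1** *Every hypergraph with at least one edge satisfies*
$$\frac{\tau_{\mathrm B}}\kappa\le\log T_{\mathrm{LP}}\le\tau_{\mathrm B},\qquad\frac{\tau_\gamma}\kappa\le\log T_{\mathrm F}\le\tau_\gamma,\qquad\frac{\tau_\beta}\kappa\le\log T_{\mathrm{RI}}\le\tau_{\mathrm K}.$$
*If $r\le3$, then $\tau_{\mathrm K}=\tau_\beta$. The bound $\log T_R\ge\tau_\beta/\kappa$ holds for every admissible $R$.*

*Proof* In a tree with exact leaves, the branch that always fixes nodes to one ends at a trace $G-X$ on which the relaxation is exact. By [8] and Lemma 2, this gives $\delta_{\mathrm{LP}}\ge\tau_{\mathrm B}$, $\delta_{\mathrm F}\ge\tau_\gamma$ and $\delta_R\ge\tau_\beta$. The lower bounds now follow from Theorem 1.

Conversely, fixing all nodes of a set $X$ leaves a subhypergraph of $G-X$, and all four classes are closed under deleting edges. The upper bounds follow from the exactness theorems in [8, 9]. Finally, a kite requires $|e_0|\ge4$. $\square$

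For rank at most four or five, as in most applications considered in [12], and more generally for polylogarithmic rank, Theorem 1 gives a dichotomy. A class of such hypergraphs has trees of quasi-polynomial size for all objectives if and only if $\delta_R$ is polylogarithmic in $N$.

The polymatroid points themselves form an admissible relaxation. To check (A1), lift $h'$ by setting $h(S)=1$ if $S$ contains a node fixed to zero, and $h(S)=h'(S\cap U)$ otherwise, where $U$ is the free set. Hence the lower bound $\tau_\beta/\kappa$ survives the addition of any cuts that are valid for polymatroid points. By the calculation in Proposition 1, these include the extended running intersection inequalities of [10], the spanning-tree inequalities of [13], and all recursive McCormick relaxations.

The next bound limits what such cuts can achieve. Let $\pi(G)$ be the least size of a node set that meets every pair of nodes contained in two or more edges.

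**Corollary 2** *For every admissible $R$, we have $\log T_{\mathrm{LP}}(G)\le\kappa\log T_R(G)+\pi(G)$.*

*Proof* Delete sets of nodes attaining $\tau_\beta$ and $\pi$. The remaining hypergraph is $\beta$-acyclic, and no two of its edges share two nodes. In such a hypergraph a shortest Berge-cycle would be a $\beta$-cycle, so there is none. Thus $\tau_{\mathrm B}\le\tau_\beta+\pi$, and Corollary 1 applies. $\square$

Running intersection cuts can have an exponential impact. For $q$ disjoint copies of the hypergraph with edges $\{a,b\},\{b,c\},\{a,b,c\}$, we have $T_{\mathrm F}\ge2^q$ and $T_{\mathrm{RI}}=1$.

At the other extreme, if all pairs of nodes are edges, then disjoint triangles give $T_R\ge2^{\lfloor|V|/3\rfloor}$ for every admissible $R$. This is consistent with the observation on dense instances in [12]. Similarly, the hypergraph of all monomials on the $2\times2$ windows of an $l\times h$ image has $\nu_R\ge\lfloor l/2\rfloor\lfloor h/2\rfloor$. So the success on image restoration reported in [12] cannot be derived from the window structure and these cuts alone.

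### 6.2 Sharpness

The following examples apply to each of $\mathrm{MP}^{\mathrm{LP}}$, $\mathrm{MP}^{\mathrm F}$ and $\mathrm{MP}^{\mathrm{RI}}$. They show that a bound on $\delta_R/\log T_R$ must depend on both $r$ and $N$.

**Example 1** Let $|V|=r+1$, and let the edges be the sets $V\setminus\{v\}$, $v\in V$. Any three nodes form a $\beta$-cycle, so $\delta_R\ge r-1$. Branch on $r-1$ nodes in turn, continuing only in the child that fixes the node to one. At every leaf, the residual hypergraph has at most one edge. Hence $T_R\le r$, and $\delta_R/\log T_R\ge(r-1)/\log r$.

**Example 2** We adapt a construction from [4]. Let $k\ge3$, and take nodes $u_0,\dots,u_{2^k-1}$ and $w_0,\dots,w_{k-1}$. For $1\le j<2^k$, let
$$e_j=\{u_{j-1},u_j,w_{a(j)}\},$$
where $2^{a(j)}$ is the largest power of two dividing $j$.

For each $0\le a\le k-3$, the edges $e_j$ with $3\cdot2^a\le j\le5\cdot2^a$ form a $\beta$-cycle. Its nodes are $w_a$ and the $u_j$ with $3\cdot2^a\le j<5\cdot2^a$. These node sets are pairwise disjoint, so $\tau_\beta\ge k-2$.

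Now branch on $w_0,w_1,\dots$ in turn, again continuing only in the child that fixes the node to one. When $w_a$ is fixed to zero, the path on the nodes $u_j$ breaks into pieces, each containing at most one edge $e_j$ with $a(j)>a$. The residual hypergraph is therefore Berge-acyclic. The same is true when all the $w_a$ are fixed to one. This tree has $k+1$ leaves.

Take $2^k$ disjoint copies. Then $\delta_R\ge2^k(k-2)$ and $\log T_R\le2^k\log(k+1)$, while $\log N=\Theta(k)$. Already for rank three, we obtain
$$\delta_R/\log T_R=\Omega(\log N/\log\log N).$$

We conclude with what remains open. For fixed rank, the largest possible ratio $\delta_R/\log T_R$ lies between $\Omega(\log N/\log\log N)$ and $O(\log^2N)$, and we do not know its order. We also do not know whether $\log T_R$ is within a polylogarithmic factor of $\nu_R$ when the rank is unbounded. Finally, our proofs do not cover cuts that make the relaxation exact on cycles, such as the odd-cycle inequalities of the Boolean quadric polytope.

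## References

1. Ahn, J., Gollin, J.P., Huynh, T., Kwon, O.: A coarse Erdős–Pósa theorem. In: Proceedings of SODA (2025)
2. Basu, A., Conforti, M., Di Summa, M., Jiang, H.: Complexity of branch-and-bound and cutting planes in mixed-integer optimization, I and II. arXiv:2003.05023 and arXiv:2011.05474 (2020)
3. Beeri, C., Fagin, R., Maier, D., Yannakakis, M.: On the desirability of acyclic database schemes. J. ACM **30**, 479–513 (1983)
4. Bonamy, M., Bonnet, É., Déprés, H., Esperet, L., Geniet, C., Hilaire, C., Thomassé, S., Wesolek, A.: Sparse graphs with bounded induced cycle packing number have logarithmic treewidth. J. Combin. Theory Ser. B **167**, 215–249 (2024)
5. Buchheim, C., Crama, Y., Rodríguez-Heck, E.: Berge-acyclic multilinear 0–1 optimization problems. Eur. J. Oper. Res. **273**, 102–107 (2019)
6. Cheng, H., Basu, A.: Theoretical challenges in learning for branch-and-cut. arXiv:2601.23249 (2026)
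7. Del Pia, A., Khajavirad, A.: A polyhedral study of binary polynomial programs. Math. Oper. Res. **42**, 389–410 (2017)
8. Del Pia, A., Khajavirad, A.: The multilinear polytope for acyclic hypergraphs. SIAM J. Optim. **28**, 1049–1076 (2018)
9. Del Pia, A., Khajavirad, A.: The running intersection relaxation of the multilinear polytope. Math. Oper. Res. **46**, 1008–1037 (2021)
10. Del Pia, A., Khajavirad, A.: A polynomial-size extended formulation for the multilinear polytope of beta-acyclic hypergraphs. arXiv:2212.11239 (2022)
11. Del Pia, A., Khajavirad, A.: The complete edge relaxation for binary polynomial optimization. arXiv:2507.12831 (2025)
12. Del Pia, A., Khajavirad, A., Sahinidis, N.V.: On the impact of running intersection inequalities for globally solving polynomial optimization problems. Math. Program. Comput. **12**, 165–191 (2020)
13. Dettori, G., Di Gregorio, S.: Spanning-tree inequalities for the multilinear polytope. arXiv:2612.45063 (2026)
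14. Dey, S.S., Dubey, Y., Molinaro, M.: Lower bounds on the size of general branch-and-bound trees. arXiv:2103.09807 (2021)
15. Dilkina, B., Gomes, C.P., Malitsky, Y., Sabharwal, A., Sellmann, M.: Backdoors to combinatorial optimization: feasibility and optimality. In: Proceedings of CPAIOR (2009)
16. Erdős, P., Pósa, L.: On independent circuits contained in a graph. Can. J. Math. **17**, 347–352 (1965)
17. Fagin, R.: Degrees of acyclicity for hypergraphs and relational database schemes. J. ACM **30**, 514–550 (1983)
18. Kim, E.J., Kwon, O.: Erdős–Pósa property of chordless cycles and its applications. J. Combin. Theory Ser. B **145**, 65–112 (2020)
19. Mateescu, R., Kask, K., Gogate, V., Dechter, R.: Join-graph propagation algorithms. J. Artif. Intell. Res. **37**, 279–328 (2010)
20. Samer, M., Szeider, S.: Backdoor trees. In: Proceedings of AAAI (2008)
21. Williams, R., Gomes, C.P., Selman, B.: Backdoors to typical case complexity. In: Proceedings of IJCAI (2003)
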